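# Finite Regret for Structured Bandits without Tail Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-armed structured bandits in which the learner knows how the means of the arms are related, but knows nothing about the noise except that the means exist. For every structure with bounded means we find the optimal growth of the expected regret. It is either finite or, up to an arbitrarily slowly growing factor, the $D$-fold iterated logarithm of the horizon, where $D\in\{1,\dots,K-1\}$ is a topological quantity. Every value of $D$ occurs. When the best arm is unique we give an exact trichotomy, in which the condition of Lattimore and Munos for finite regret becomes the criterion for logarithmic regret.

## 1 Introduction

In a structured bandit the means of the arms are known functions $\mu_1,\dots,\mu_K$ of an unknown parameter $\theta\in\Theta$. Lattimore and Munos [10] showed that the expected regret can stay bounded when an approximate value for the mean of the best arm proves that it is best. They assume sub-gaussian rewards with a known constant. We ask what the structure is worth by itself, when the rewards are only assumed to be integrable.

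For an illustration, suppose a firm buys from $K$ suppliers of equal quality, except that at most $r$ of them are worse than the rest. Rare large losses are possible, and the firm has no bound on their size or frequency. If $K>2r$ and the rewards have a moment of some order greater than one, then finite regret is possible. With only a first moment it is impossible, and the optimal regret is essentially the $\lfloor (K-1)/r\rfloor$-fold iterated logarithm. For three suppliers and $r=1$ this is $\log\log n$.

Our main result determines the optimal rate for an arbitrary $\Theta$. The first three rows below are the opening examples of [10], and they fall into three different classes.

| Means, with $\theta\in[-1,1]$ | Sub-gaussian noise | Integrable noise |
|---|---|---|
| (a) $(\theta,-\theta)$ | finite | finite |
| (b) $(\theta,0)$ | $\log n$ | just above $\log n$ |
| (c) $(\max\{\theta,0\},\max\{-\theta,0\})$ | finite | exactly $\log n$ |
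| Three arms, at most one sub-optimal | finite | $\log\log n$, up to a slow factor |

Lattimore and Munos asked whether the optimal regret can lie strictly between finite and logarithmic. The last row shows that it can when the noise is only integrable. We make no claim about that question in their noise model.

Earlier guarantees of finite regret restrict the tails. This includes those for a known optimal mean [5, 7] and for general structures [8, 9, 10, 11]. Vakili and Zhao [12] allow heavy tails, under moment conditions, when a number separating the two largest means is known. Without structure, a known moment bound gives logarithmic regret by truncation [4]. Ashutosh et al. [2] showed that logarithmic regret is lost without such a bound, while slightly larger rates survive. We borrow their slowly growing truncation.

The closest work concerns testing. Dembo and Peres [6] showed that, under a first moment, two sets of means can be distinguished with finitely many errors exactly when they lie in disjoint open sets. Part 1 of Theorem 3 is a bandit counterpart of this. Our lower bounds follow their topological viewpoint and use the mean-moving device of Bahadur and Savage [3]. A bandit learner must also decide which arms to keep observing, which is the source of the intermediate rates. Sample sizes that grow as a tower appear in work on best-arm identification in few rounds [1].

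## 2 Notation

**General.** The closure of $S$ is $\overline S$. Distances between vectors use the maximum norm, and $\operatorname{dist}(x,\emptyset)=\infty$. The restriction of $x$ to the coordinates in $P$ is $x_P$, and $[z]_b$ is the point of $[-b,b]$ nearest to $z$. Let $\ell_0(n)=n$ and $\ell_{j+1}(n)=\log(e+\ell_j(n))$.

**Bandits.** The arms are $A=\{1,\dots,K\}$ with $K\ge2$. The set $\Theta$ and the functions $\mu_i:\Theta\to[-1,1]$ are arbitrary and known. An *environment* consists of a parameter $\theta$ and integrable laws $\nu_1,\dots,\nu_K$ with means $\mu_i(\theta)$. The rewards $X_{i,1},X_{i,2},\dots$ of arm $i$ have law $\nu_i$, and all rewards are independent. Algorithms may be randomised and do not know the horizon.

Let $T_i(n)$ be the number of pulls of arm $i$ in $n$ steps and $\Delta_i(\theta)=\max_a\mu_a(\theta)-\mu_i(\theta)$. The regret is $R_n=\sum_i\Delta_i(\theta)T_i(n)$. An algorithm has *rate* $f>0$ if $\mathbb ER_n=O(f(n))$ in every environment, with a constant that may depend on the environment. Rate $1$ is called *finite regret*.

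**Depth.** For $i\in P\subseteq A$ define
$$B_{i,P}=\{\mu_P(\theta):\Delta_i(\theta)>0\},\qquad B_i=B_{i,\{i\}}.$$
A *certificate system* is a choice of closed sets $F_{i,P}\subseteq[-1,1]^P$ with $F_{i,P}\cap B_{i,P}=\emptyset$. Sets that we leave unspecified are empty. We say that $P$ *certifies* $i$ at $x\in[-1,1]^K$ if $x_P\in F_{i,P}$.

A *chain of length* $d$ is a sequence $\emptyset\ne P_0\subseteq\dots\subseteq P_d\subseteq A$. It is *valid* at $x$ if $P_{j+1}$ certifies every arm of $P_j$, for all $j<d$. The *depth* $D$ is the supremum of those $d$ for which some certificate system has a valid chain of length $d$ at every $x\in[-1,1]^K$.

The choice $F_{i,A}=\{x:x_i=\max_ax_a\}$ shows that $D\ge1$. A valid chain of length $K$ must repeat a set. That set certifies all its own arms and can be repeated indefinitely. Hence $D\in\{1,\dots,K-1,\infty\}$, and $D=\infty$ exactly when some system has such a *self-certifying* set at every $x$.

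## 3 Certified Sampling

Let $w:[0,\infty)\to[0,\infty)$ be non-decreasing with $w(s)\ge\sqrt s$ and $w(s)=o(s)$. Put $g(s)=e^{w(s)}$, so that $g(s)\geq s$. We estimate the means by
$$\hat\mu_{i,s}=\Big[\frac1s\sum_{u=1}^s[X_{i,u}]_{b_s}\Big]_1,\qquad b_s=\Big(\frac{s}{w(s)}\Big)^{1/4}.$$
At step $t$ we write $T_a=T_a(t-1)$ and $x_a=\hat\mu_{a,T_a}$.

> **Algorithm 1.** *Input:* a certificate system and the function $w$.
> 1. Pull each arm once.
> 2. At each later step, call arm $i$ *cleared* if some $P\ni i$ certifies it at $x$ and $T_i\le g(\min_{a\in P}T_a)$.
> 3. Pull a cleared arm if there is one. Otherwise pull a least-pulled arm.

## 4 Theorems

The first theorem applies to every structure.

**Theorem 1.** *If $D=\infty$, then Algorithm 1 with suitable inputs has finite regret. If $D<\infty$, then:*

1. *For every $f$ with $f(n)/\ell_D(n)\to\infty$, Algorithm 1 with suitable inputs has rate $f$.*
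2. *For every algorithm there is an environment with $\limsup_n\mathbb ER_n/\ell_D(n)>0$.*

Roughly, pulling an arm $n$ times is safe only if the arms that certify it have been pulled about $\log n$ times. Those pulls are safe in turn if further arms have been pulled about $\log\log n$ times, and so on. The regret comes from the last level, which nothing certifies.

Now suppose $\theta^*$ has a unique best arm $i^*$. Up to the treatment of ties, the sufficient condition for finite regret in [10] is
$$\mu_{i^*}(\theta^*)\notin\overline{B_{i^*}}.\tag{1}$$
Its authors showed that it is not necessary for Gaussian noise. For integrable noise it is.

**Theorem 2.** *If (1) holds, then some algorithm of rate $\log^2n$ has bounded expected regret in every environment with parameter $\theta^*$. If (1) fails, then any algorithm with $\mathbb ER_n=O(\log n)$ in every environment with parameter $\theta^*$ has $\mathbb ER_n=\Omega(\sqrt n)$ in some environment.*

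Finite regret at all parameters at once requires more. Let $G_i$ be the set of values $\mu_i(\theta)$ over those $\theta$ for which $i$ is the unique best arm.

**Theorem 3.** *Suppose that for each $\theta$ either the best arm is unique or all arms tie, as is automatic for $K=2$.*

1. *If $G_i\cap\overline{B_i}=\overline{G_i}\cap B_i=\emptyset$ for all $i$, then finite regret is achievable.*
2. *If $G_i\cap\overline{B_i}=\emptyset$ for all $i$, but $\overline{G_i}\cap B_i\ne\emptyset$ for some $i$, then rate $\log n$ is achievable, and no algorithm has $\mathbb ER_n=o(\log n)$ in every environment.*
3. *Otherwise every rate $f$ with $f(n)/\log n\to\infty$ is achievable, but rate $\log n$ is not.*

Thus logarithmic regret is possible exactly when (1) holds at every parameter with a unique best arm. The conditions are easy to check in examples.

- In (a) we have $G_i=(0,1]$ and $B_i=[-1,0)$, so the regret is finite.
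- In (b) we have $G_2=B_2=\{0\}$, so part 3 applies.
- In (c) we have $G_i=(0,1]$ and $B_i=\{0\}$, so the regret is logarithmic.
- If the optimal mean is known to be $0$ and the gaps are unrestricted, then $G_i=\{0\}$ and $B_i=[-1,0)$, so part 3 applies. A known lower bound on the gaps moves the problem to part 1.

The supplier problem realises every finite depth.

**Proposition 4.** *Let $1\le r<K$, let $\Theta$ be the set of vectors in $[-1,1]^K$ with at most $r$ non-maximal coordinates, and let $\mu(\theta)=\theta$. Then $D=\lfloor(K-1)/r\rfloor$.*

*Proof.* Let $F_{i,P}$ be the set of $y$ for which at least $r+1$ arms $a\in P$, counting $i$, satisfy $y_a\le y_i$. This set is closed. It misses $B_{i,P}$, because at most $r$ arms are sub-optimal. Put $d=\lfloor(K-1)/r\rfloor$, sort the arms by decreasing $x_a$, and let $P_j$ consist of the first $K-(d-j)r$. This chain is valid at $x$, so $D\ge d$.

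Conversely, take any certificate system. Start from $x=0$ and lower the coordinates $1,2,\dots,K$ in turn to negative values. Suppose coordinate $i$ has just been lowered, and let $P\ni i$ satisfy $|P\cap\{1,\dots,i\}|\le r$. Extending $x_P$ by zeros gives a parameter at which $i$ is sub-optimal, so $x_P\notin F_{i,P}$. Since these sets are closed, all later moves can be chosen small enough to preserve this.

At the final $x$, no set $P$ certifies any of its $\min\{r,|P|\}$ lowest-numbered arms. A valid chain there has $|P_{j+1}|\ge|P_j|+r$, so its length is at most $d$. ∎

## 5 Proof of the Upper Bounds

Fix an environment. For $\delta>0$ let $N_\delta$ be the largest $s$ such that $|\hat\mu_{a,s}-\mu_a|\ge\delta$ for some arm $a$, or $0$ if there is none.

**Lemma 5.** $\mathbb E\,g(N_\delta)<\infty$.

*Proof.* Since $b_s\to\infty$, dominated convergence gives $|\mathbb E[X_{a,1}]_{b_s}-\mu_a|\le\delta/2$ for large $s$. Hence for large $s$,
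$$\mathbb P\{|\hat\mu_{a,s}-\mu_a|\ge\delta\}\overset{(a)}\le2\exp\Big(-\frac{s\delta^2}{8b_s^2}\Big)\overset{(b)}=2\exp\Big(-\frac{\delta^2}8\sqrt{s\,w(s)}\Big)\overset{(c)}\le2e^{-2w(s)}.$$
Here (a) is Hoeffding's inequality, (b) is the definition of $b_s$, and (c) uses $w(s)=o(s)$. Therefore $\sum_{a,s}g(s)\,\mathbb P\{|\hat\mu_{a,s}-\mu_a|\ge\delta\}$ converges, by comparison with $\sum_se^{-\sqrt s}$. So $N_\delta$ is almost surely finite, and $\mathbb Eg(N_\delta)$ is at most this sum plus $g(0)$. ∎

*Proof of the upper bounds in Theorem 1.* Take any certificate system. If $i$ is sub-optimal, then $\mu_P(\theta)$ lies outside the closed set $F_{i,P}$. Choose $\delta>0$ smaller than all of the finitely many resulting distances.

Suppose a sub-optimal arm $i$ is cleared through $P$. Then some $a\in P$ has $|x_a-\mu_a|\ge\delta$, so $T_a\le N_\delta$. Consequently
$$\text{a sub-optimal arm $i$ is cleared only while }T_i\le g(N_\delta).\tag{2}$$

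If $D=\infty$, use $w(s)=\sqrt s$ and a system with a self-certifying set at every $x$. The least-pulled arm of that set is cleared because $g(s)\ge s$. So after initialisation only cleared arms are pulled, and the regret is finite by (2) and Lemma 5.

Now suppose the system has a valid chain of length $d$ at every $x$, and that $f/\ell_d\to\infty$. Define
$$w(s)=\max\Big(\{\sqrt s\}\cup\big\{\sqrt{f(n)\ell_d(n)}:f(n)\le s\big\}\Big).$$
This is finite and non-decreasing. It is $o(s)$ because $\sqrt{f\ell_d}=o(f)$.

Consider a step $t\le n$ at which no arm is cleared. Take a valid chain and let $\tau_j=\min_{a\in P_j}T_a$. The least-pulled arm of $P_j$ is certified by $P_{j+1}$ but not cleared, so $\tau_j>g(\tau_{j+1})$ for all $j<d$. The arm pulled at this step has count $\tau\le\tau_d$, so the $d$-fold iterate of $g$ satisfies $g^{\circ d}(\tau)\le n$.

The inequality $g(y)\le v$ implies $y\le\log^2v$. Applying this $d-1$ times gives $g(\tau)=O(\ell_{d-1}(n)^2)$, and so $w(\tau)=O(\ell_d(n))$, with constants depending only on $d$. On the other hand, $\tau\ge f(n)$ would give $w(\tau)\ge\sqrt{f(n)\ell_d(n)}$. Hence $\tau<f(n)$ for large $n$. Together with (2), this shows that every sub-optimal arm satisfies
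$$\mathbb ET_i(n)\le1+f(n)+\mathbb Eg(N_\delta)$$
for large $n$. Taking $d=D$ completes the proof. ∎

*Proof of the upper bound in Theorem 2.* Choose $\epsilon>0$ with $\epsilon<\operatorname{dist}(\mu_{i^*}(\theta^*),B_{i^*})$. Use the sets $F_{i,A}=\{x:x_i=\max_ax_a\}$, and let $F_{i^*,\{i^*\}}$ consist of the points of $[-1,1]$ at distance at most $\epsilon$ from $\mu_{i^*}(\theta^*)$. The previous proof with $d=1$ gives rate $\log^2n$.

At $\theta^*$, the arm $i^*$ is cleared whenever $T_{i^*}>N_\epsilon$. So an arm that is not cleared is pulled only while its count is at most $N_\epsilon$. The regret is bounded by (2) and Lemma 5. ∎

Reaching $\log n$ exactly takes a different algorithm. It uses a fixed truncation level, which it trusts only if that level is large compared with $1/\operatorname{dist}(x_i,B_i)$. Take $w(s)=\sqrt s$, and at step $t$ define
$$L_a^b,\ U_a^b=\frac1{T_a}\sum_{u=1}^{T_a}[X_{a,u}]_b\ \mp\ b\sqrt{\frac{8\log t}{T_a}}.$$

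> **Algorithm 2.**
> 1. Pull each arm once.
> 2. At each later step $t$, say that arm $i$ *passes* if, for some integer $1\le b\le t$, both $\operatorname{dist}(x_i,B_i)\ge1/b$ and $L_i^b>\max_{a\ne i}U_a^b$.
> 3. Pull an arm that passes if there is one. Otherwise pull a least-pulled arm.

**Lemma 6.** *Algorithm 2 has $\mathbb ER_n=O(\log n)$ in every environment whose parameter satisfies (1).*

*Proof.* Call step $t$ exceptional if $\mathbb E[X_{a,1}]_b\notin[L_a^b,U_a^b]$ for some $a$ and some $b\le t$. By Hoeffding's inequality and a union bound over $a$, $b$ and $T_a$, this has probability at most $2Kt^{-2}$. So the expected number of exceptional steps is finite.

Let $\Delta$ be the smallest positive gap. Choose an integer $b_0$ such that $2/b_0\le\operatorname{dist}(\mu_{i^*},B_{i^*})$ and $|\mathbb E[X_{a,1}]_b-\mu_a|\le\Delta/4$ for all $a$ and all $b\ge b_0$. Put $N=N_{1/b_0}$, and let $t\ge b_0$ be a step that is not exceptional.

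A sub-optimal arm $i$ cannot pass with $b\ge b_0$, since its truncated mean is then below that of $i^*$. If it passes with $b<b_0$, then $|x_i-\mu_i|>1/b_0$ because $\mu_i\in B_i$. In that case $T_i\le N$.

If every count exceeds $\max\{N,512b_0^2\log t/\Delta^2\}$, then all half-widths at level $b_0$ are below $\Delta/8$, and $i^*$ passes with $b=b_0$. Therefore each sub-optimal arm has
$$\mathbb ET_i(n)\le \frac{512b_0^2\log n}{\Delta^2}+\mathbb EN+O(1).\qquad∎$$

**Remark 7.** Suppose the rewards have a finite moment of some unknown order $p>1$. Take $w(s)=\sqrt s$ and $e_s=1/\ell_1(s)$. The truncation bias is $O(s^{-(p-1)/8})=o(e_s)$, so the proof of Lemma 5 works with $e_s$ in place of $\delta$. Call the resulting random variable $N$, and consider the following rules. Each pulls a least-pulled arm when its test fails.

- In example (c), pull an arm with $\operatorname{dist}(x_i,B_i)\ge e_{T_i}$.
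- In the supplier problem with $K>2r$, look for $r+1$ arms whose estimates differ by at most $2e_\tau$, where $\tau$ is their smallest count. Pull the least-pulled of them.

In the second case, any $r+1$ arms include an optimal one, and some $r+1$ arms are all optimal. So both rules pull a sub-optimal arm only while its count is at most $N+O(1)$, and both have finite regret. The unbounded regret in these two problems is therefore caused by the tails alone.

## 6 Lower Bounds

Fix an algorithm. It can be run on any reward laws, whether or not their means come from $\Theta$. The idea is that a guarantee for all laws with given means must extend to an open set of laws with nearby means. We repeat this extension until the accumulated guarantees contradict each other.

Let $\mathcal X$ be the set of $K$-tuples of integrable laws on $\mathbb Z$, with the complete metric
$$\|\nu-\nu'\|=\max_a\sum_z(1+|z|)\,|\nu_a(z)-\nu'_a(z)|.$$
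The mean map $m:\mathcal X\to\mathbb R^K$ is $1$-Lipschitz. Write $\mathcal X_y=m^{-1}(y)$. For fixed $n$, the map $\nu\mapsto\mathbb E_\nu T_i(n)$ is continuous in the weaker topology of total variation.

To *move* the mean of a law $p$ by $u$, replace $p$ by $p'=(1-\eta)p+\eta q$. Here $q$ is supported on two adjacent integers and has mean $m(p)+u/\eta$. As $\eta\to0$,
$$p'\to p\text{ in total variation},\qquad \mathrm{KL}(p,p')\le-\log(1-\eta)\to0,\qquad\|p'-p\|\le|u|+o(1).\tag{3}$$
In particular $m$ is an open map onto $\mathbb R^K$. Also, finitely supported tuples are dense in each $\mathcal X_y$: condition each law on a large interval, then move its mean back.

**Lemma 8.** *Let $H_1,H_2,\ldots\subseteq\mathcal X$ be closed in total variation and cover $\mathcal X_y$. If an open set $U\subseteq\mathcal X$ meets $\mathcal X_y$, then some $U\cap H_k$ contains an open ball of $\mathcal X$ centred in $\mathcal X_y$.*

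*Proof.* By Baire's theorem in $\mathcal X_y$, there are $k$, $\rho>0$ and $\nu^0\in U\cap\mathcal X_y$ such that $H_k$ contains every point of $\mathcal X_y$ within $3\rho$ of $\nu^0$. Reduce $\rho$ so that the ball of radius $\rho$ about $\nu^0$ lies in $U$.

If $\|\nu-\nu^0\|<\rho$, then $m(\nu)$ is within $\rho$ of $y$. Move the means of $\nu$ to $y$. By (3), the resulting tuples lie in $H_k$ for small $\eta$ and converge to $\nu$ in total variation. Hence $\nu\in H_k$. ∎

**Lemma 9.** *Suppose $\nu_P=\nu'_P$ and $\sum_{a\notin P}\mathrm{KL}(\nu_a,\nu'_a)\le\kappa$. Let $E$ be an event determined by the counts at time $n$, on which $T_a(n)\le t$ for all $a\notin P$. If $\mathbb P_\nu(E)\ge p>0$, then $\mathbb P_{\nu'}(E)\ge2^{-1/p}e^{-\kappa t/p}$.*

*Proof.* The event is determined by the algorithm's internal randomness, the first $n$ rewards of the arms in $P$, and the first $\lfloor t\rfloor$ rewards of the other arms. The data-processing inequality gives $\kappa t\ge p\log(1/\mathbb P_{\nu'}(E))-\log2$. ∎

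*Proof of the lower bound in Theorem 2.* The sets
$$H_k=\{\nu:\mathbb E_\nu[n-T_{i^*}(n)]\le k\ell_1(n)\text{ for all }n\}$$
cover $\mathcal X_{\mu(\theta^*)}$. By Lemma 8, some $H_k$ contains a ball centred there. Since $m$ is open and (1) fails, this ball contains a $\nu$ with $m_{i^*}(\nu)=\mu_{i^*}(\theta)$ for some $\theta$ at which $i^*$ is sub-optimal.

Move the other means of $\nu$ to those of $\theta$, with total relative entropy at most $\kappa=1/(8k)$. This gives an environment $\nu'$ with parameter $\theta$. The event $\{n-T_{i^*}(n)\le2k\ell_1(n)\}$ has probability at least $1/2$ under $\nu$, by Markov's inequality. By Lemma 9 it has probability at least $\frac14(e+n)^{-1/2}$ under $\nu'$. Hence $\mathbb E_{\nu'}T_{i^*}(n)=\Omega(\sqrt n)$. ∎

*Proof of the lower bound in Theorem 1.* Let $D<\infty$, and suppose that $\mathbb ER_n=o(\ell_D(n))$ in every environment.

**Step 1: Finding an obstruction.** Let $Q=[-1,1]^K$ and $Y_{i,P}=\{x\in Q:x_P\in B_{i,P}\}$. For a list of sets define
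$$\langle Y_1\rangle=Y_1,\qquad\langle Y_1,\dots,Y_h\rangle=Y_1\cap\overline{\langle Y_2,\dots,Y_h\rangle}.$$
A chain *uses* the pair $(i,P)$ if $i\in P_j$ and $P=P_{j+1}$ for some $j$. Call a family of pairs *blocking* if every chain of length $D+1$ uses one of them. We claim that some blocking family can be ordered so that its sets $Y_{i,P}$ satisfy
$$\langle Y_1,\dots,Y_h\rangle\ne\emptyset.\tag{4}$$

Suppose not. Apply Lemma 10 of the appendix to each blocking family, and intersect the finitely many neighbourhoods obtained for each pair. This gives sets $V_{i,P}\supseteq Y_{i,P}$, open in $Q$, whose intersection over any blocking family is empty.

Let $F_{i,P}$ be the projection of the compact set $Q\setminus V_{i,P}$ onto the coordinates in $P$. It is closed and misses $B_{i,P}$. For any $x\in Q$, the family $\{(i,P):x\in V_{i,P}\}$ is not blocking. So some chain of length $D+1$ uses none of its pairs, and this chain is valid at $x$. That contradicts the definition of $D$.

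Fix an ordered blocking family satisfying (4), and put
$$p=\frac1{h(D+1)},\qquad\kappa=\frac p2,\qquad c=\frac p{2K}.$$
Call $\nu'$ an $(i,P)$-*twin* of $\nu$ if
$$\nu'_P=\nu_P,\qquad\sum_{a\notin P}\mathrm{KL}(\nu_a,\nu'_a)<\kappa,\qquad\limsup_n\frac{\mathbb E_{\nu'}T_i(n)}{\ell_D(n)}\le c.$$

**Step 2: Constructing one twin.** Let $U\subseteq\mathcal X$ be open and $x\in m(U)\cap Y_{i,P}$. We find an open $U'\subseteq U$ with $x\in m(U')$, every member of which has an $(i,P)$-twin.

Choose $\theta$ with $\mu_P(\theta)=x_P$ and $\Delta_i(\theta)>0$, and choose a finitely supported $\nu^0\in U\cap\mathcal X_x$. Define
$$W=\Big\{\nu':(\nu'_P,\nu^0_{A\setminus P})\in U\ \text{ and }\sum_{a\notin P}\mathrm{KL}(\nu^0_a,\nu'_a)<\kappa\Big\}.$$
This set is open because $\nu^0$ has finite support. It meets $\mathcal X_{\mu(\theta)}$ by (3). By assumption, $\mathcal X_{\mu(\theta)}$ is covered by the sets
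$$H_k=\{\nu':\mathbb E_{\nu'}T_i(n)\le c\,\ell_D(n)\text{ for all }n\ge k\}.$$
Lemma 8 gives an open ball $S\subseteq W\cap H_k$ with centre $\nu^1\in\mathcal X_{\mu(\theta)}$.

For $a\notin P$, mix $\nu^1_a$ with a small multiple of the law $z\mapsto2^{-|z|}/3$. This gives laws $q_a$ with $(\nu^1_P,q)\in S$ and $|\log q_a(z)|=O(1+|z|)$. Let
$$U'=\Big\{\nu\in U:(\nu_P,q)\in S\ \text{ and }\sum_{a\notin P}\mathrm{KL}(\nu_a,q_a)<\kappa\Big\}.$$
Every $\nu\in U'$ has the twin $(\nu_P,q)$. Since $(\nu^1_P,q)\in W$, the set $U'$ contains $(\nu^1_P,\nu^0_{A\setminus P})$, whose mean is $x$.

To see that $U'$ is open, write
$$\mathrm{KL}(\nu_a,q_a)=\sum_z\nu_a(z)\log\nu_a(z)-\sum_z\nu_a(z)\log q_a(z).$$
The first sum has continuous non-positive terms, so it is upper semicontinuous in $\nu_a$. The second is Lipschitz. Hence the relative entropy is upper semicontinuous, as required.

**Step 3: Constructing all twins at once.** Start with $U_0=\mathcal X$ and a point $x^1$ of the set in (4). Step 2 gives an open set $U_1$ with $x^1\in m(U_1)$, whose members have twins for the first pair. Now $m(U_1)$ is open and $x^1\in\overline{\langle Y_2,\dots,Y_h\rangle}$. So $m(U_1)$ contains a point $x^2\in\langle Y_2,\dots,Y_h\rangle$, and Step 2 applies again.

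After $h$ rounds we have non-empty sets $U_1\supseteq\dots\supseteq U_h$. Fix $\nu\in U_h$. It has a twin for every pair in the blocking family.

**Step 4: The contradiction.** Run the algorithm on $\nu$, and let
$$P_j=\{a:T_a(n)\ge\ell_j(n)/K\}\quad(0\le j\le D),\qquad P_{D+1}=A.$$
For large $n$ this is a random chain of length $D+1$, so it uses a pair from the family. There are $h(D+1)$ choices of a pair and a position. Hence for some fixed $(i,P)$ and $j\le D$, the event
$$E_n=\{i\in P_j,\ P_{j+1}=P\}$$
has probability at least $p$ for infinitely many $n$. Let $\nu'$ be the $(i,P)$-twin of $\nu$.

If $j=D$, then $P=A$ and $\nu'=\nu$. For those $n$ we get $\mathbb E_{\nu'}T_i(n)\ge p\,\ell_D(n)/K=2c\,\ell_D(n)$, contrary to the definition of a twin.

If $j<D$, then for those $n$,
$$\mathbb E_{\nu'}T_i(n)\overset{(a)}\ge\frac{\ell_j(n)}K\,\mathbb P_{\nu'}(E_n)\overset{(b)}\ge\frac{\ell_j(n)}K\,2^{-1/p}e^{-\ell_{j+1}(n)/2}\overset{(c)}=\frac{2^{-1/p}\,\ell_j(n)}{K\sqrt{e+\ell_j(n)}}.$$
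Here (a) holds because $i\in P_j$ on $E_n$. Step (b) is Lemma 9 with $t=\ell_{j+1}(n)$ and $\kappa=p/2$, and (c) is the definition of $\ell_{j+1}$. The right side divided by $\ell_D(n)$ tends to infinity, which is again a contradiction. ∎

*Proof of Theorem 3.* We may assume that some parameter has a unique best arm. Under the condition of part 1, take
$$F_{i,\{i\}}=\{y:\operatorname{dist}(y,G_i)\le\operatorname{dist}(y,B_i)\},$$
$$F_{i,A}=\{x:\operatorname{dist}(x_a,G_a)\ge\operatorname{dist}(x_a,B_a)\text{ for all }a\}.$$
Both sets are closed. The first misses $B_i$ because $\overline{G_i}\cap B_i=\emptyset$. The second contains no $\mu(\theta)$ with a unique best arm $a$, because $G_a\cap\overline{B_a}=\emptyset$. At every $x$, either a singleton or $A$ is self-certifying. So $D=\infty$, and part 1 follows from Theorem 1.

Conversely, suppose some system has a valid chain of length two at every $x$. If $i$ is the unique best arm at $\theta$, then no other arm is certified at points near $\mu(\theta)$. The chains at those points have $P_0=P_1=\{i\}$. So $F_{i,\{i\}}$ contains a neighbourhood of $G_i$ in $[-1,1]$. As it is closed and misses $B_i$, the condition of part 1 holds.

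Hence $D=1$ in parts 2 and 3. Part 2 now follows from Lemma 6 and Theorem 1, and part 3 from Theorems 1 and 2. ∎

## 7 Conclusion

With only a first moment, the optimal regret of a structured bandit is governed by how many times a set of arms can certify a smaller one. Two limitations remain. When optimal arms can tie, Theorem 1 does not decide whether the rate $\ell_D$ itself is attained, as Theorem 3 does for unique best arms. Also, the constants in the upper bounds depend on how quickly the truncated means converge, so the results are asymptotic.

## A Technical Lemma

The following extends the classical fact that two separated sets in a metric space have disjoint neighbourhoods.

**Lemma 10.** *Let $Y_1,\dots,Y_h$ be subsets of a metric space with $\langle Y_{\pi(1)},\dots,Y_{\pi(h)}\rangle=\emptyset$ for every permutation $\pi$. Then there are open sets $V_l\supseteq Y_l$ with $\bigcap_lV_l=\emptyset$.*

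*Proof.* We use induction on $h$. For $h=1$, take $V_1=\emptyset$. For $h>1$, let $Z_j$ be the union of the brackets over all orderings of $(Y_l)_{l\ne j}$, and let $\Omega_j$ be the complement of $\overline{Z_j}$. The hypothesis says that $Y_j\subseteq\Omega_j$.

In the subspace $\Omega_j$, all brackets of $(Y_l\cap\Omega_j)_{l\ne j}$ are empty. By induction there are open sets $V_l^j\supseteq Y_l\cap\Omega_j$, for $l\ne j$, with empty intersection. Put $V_j^j=\Omega_j$.

The open set $\Omega=\bigcup_j\Omega_j$ contains every $Y_l$. Being metric, it is covered by relatively closed sets $C_j\subseteq\Omega_j$. Define
$$V_l=\Omega\cap\bigcap_j\big(V_l^j\cup(\Omega\setminus C_j)\big).$$
This set is open and contains $Y_l$. A point lying in every $V_l$ belongs to some $C_j$. It then lies in $V_l^j$ for every $l$, which is impossible. ∎

## References

1. A. Agarwal, S. Agarwal, S. Assadi and S. Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.
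2. K. Ashutosh, J. Nair, A. Kagrecha and K. Jagannathan. Bandit algorithms: letting go of logarithmic regret for statistical robustness. *AISTATS*, 2021.
3. R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 1956.
4. S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 2013.
5. S. Bubeck, V. Perchet and P. Rigollet. Bounded regret in stochastic multi-armed bandits. *COLT*, 2013.
6. A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 22(1):106–117, 1994.
7. A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.
8. S. Gupta, S. Chaudhari, S. Mukherjee, G. Joshi and O. Yağan. A unified approach to translate classical bandit algorithms to the structured bandit setting. arXiv:1810.08164.
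9. K.-S. Jun and C. Zhang. Crush optimism with pessimism: structured bandits beyond asymptotic optimality. *NeurIPS*, 2020.
10. T. Lattimore and R. Munos. Bounded regret for finite-armed structured bandits. *NIPS*, 2014.
11. A. Tirinzoni, A. Lazaric and M. Restelli. A novel confidence-based algorithm for structured bandits. *AISTATS*, 2020.
12. S. Vakili and Q. Zhao. Achieving complete learning in multi-armed bandit problems. *Asilomar Conference on Signals, Systems and Computers*, 2013.
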